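# A Dimension Threshold for Controllability of Infinite Diffusive Lattices with Smoothly Distributed Vector Weights and a Planar Root Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite connected diffusive network of identical controllable and observable single-input-multi-output subsystems is controllable from any one vertex, for almost all vector-valued edge weights. This paper asks whether that remains true on the infinite lattice $\mathbb Z^d$, when the weights are independent and share a bounded, compactly supported density. For $d=1$ it does: almost surely, any single leader makes the network approximately controllable. For $d\ge2$ it fails whenever the density is smooth, has convex support and is positive inside it, and the root locus of the subsystem has nonempty interior. Almost surely, the closed reachable subspace of every finite leader set then has infinite codimension. The root locus condition needs vector weights, and it always holds for mass-spring-damper networks. Under the respective assumptions, approximating a fixed local target in a truncation of side $2N$ takes bounded energy for $d=1$, whereas some fixed target needs energy at least $N^N$ for $d\ge2$.

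## I. INTRODUCTION

Structural controllability [2] replaces a rank test that depends on unknown parameters by a condition on the network topology. Its appeal for large networks is that the resulting conditions do not involve the network size.

For networks of identical high-order subsystems, rank and modal conditions were obtained in [3], [4], and generic conditions in [1], [5]. In particular, Zhang, Xia, Gao and Zhang [1] treated undirected diffusive networks whose edges carry vector weights, such as a spring constant together with a damping constant. They proved that, for controllable and observable single-input-multi-output (SIMO) subsystems, one leader controls any finite connected network for almost all weights. They also observed that vector weights make the conditions less restrictive than scalar ones.

These results do not say whether any control authority survives as the network grows. The worst-case control energy is known to diverge in many growing networks with few leaders [6]–[8], but there the difficult target changes with the network. A more basic question is whether a *fixed* target can be reached with a *fixed* accuracy at a cost independent of the network size. This is the question of approximate controllability of the infinite network.

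This paper studies that question for the model of [1] on $\mathbb Z^d$, with independent, identically distributed (i.i.d.) weights. There are three contributions. First, for $d\ge2$ we prove that almost surely no finite leader set suffices, provided that the weight density is smooth, with convex support and positive inside it, and that the root locus has interior points. Second, for $d=1$ we prove that one leader almost surely suffices, for every bounded, compactly supported density. Third, we derive the corresponding energy dichotomy for finite networks. The lattice is connected, and every finite cube containing a leader is almost surely controllable, so the finite theory cannot detect the obstruction.

The closest mathematical results point the other way. In the self-adjoint Anderson model, each site is almost surely cyclic for the localized part of the operator [9]; see also [10], and [11] for a recent preprint on localization in dimension two. In our setting it is localized modes that cause the failure. The reason is that they fill a region of the plane. Wolff [12] found nontrivial series $\sum_j\alpha_j/(s-z_j)$ that vanish outside a disc, and Wermer [13] related such series to invariant subspaces. How fast the $\alpha_j$ can decay was studied by Denjoy, Beurling and Leont'eva, and settled by Sibilev [14]. Roughly, $e^{-cj}$ is impossible and $e^{-j^{1/d}}$ with $d\ge2$ is possible. This suggested the threshold, because the $j$th closest mode lies at distance about $j^{1/d}$ from the leaders. Our proofs do not use these theorems. They do adapt the fractional moment method [15], spectral averaging [16], [17], Furstenberg's unitary representation argument [18], and Gonchar's idea of continuation by rational approximation [19].

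Section II formulates the problem and Section III states the results. Section IV treats $d\ge2$, Section V treats the chain, and Section VI concludes. Two lemmas are proved in the appendix.

*Notations:* $\delta_i$ is the unit vector at vertex $i$, and $\intercal$ is transposition without conjugation. $D(z,\tau)$ is an open disc. $|Z|$ is the area or the cardinality of $Z$, and plane integrals are taken with respect to area. A polynomial is *multi-affine* if it has degree at most one in each variable. The *sub-mean inequality* is the subharmonicity of $|h|^\theta$ and $\log|h|$ for analytic $h$. The positive constants $K,c$ may change from line to line. They do not depend on the scale $R$ or on the realization of the weights.

## II. PROBLEM FORMULATION

Let $\mathcal G_{\rm sys}$ be the nearest-neighbor graph on $\mathbb Z^d$, and let $\mathcal I_u$ be a finite nonempty set of leaders. The $i$th subsystem is

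$$\dot x_i=Ax_i+b\Big(u_i+\sum_{j\sim i}W_{ij}C(x_j-x_i)\Big),\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, $C\in\mathbb R^{r\times n}$, $W_{ij}=W_{ji}\in\mathbb R^{1\times r}$, and $u_i=0$ for $i\notin\mathcal I_u$. Orient each edge $e=(i,j)$ in a positive coordinate direction and put $\beta_e=\delta_i-\delta_j$. Let $\Gamma$ have the columns $\beta_e$, and let $\Gamma_X$ keep those with $e\in X$. The state space is $\ell^2(\mathbb Z^d)\otimes\mathbb R^n$, which we complexify, and the state operator is

$$A_{\rm sys}=I\otimes A-\sum_e\beta_e\beta_e^\intercal\otimes bW_eC.\tag{2}$$

The following assumption holds throughout.

**Assumption 1.** $(A,b)$ is controllable and $(A,C)$ is observable. The weights $W_e$ are i.i.d. with a bounded density $\varrho$ whose support $\mathcal W$ is compact.

Then $A_{\rm sys}$ is bounded. Hence, for any time $T>0$, the closure of the set of states reachable from zero is [20]

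$$\mathcal R(\mathcal I_u)=\overline{\rm span}\{A_{\rm sys}^l(\delta_i\otimes b): i\in\mathcal I_u,\ l\ge0\}.\tag{3}$$

**Definition 1.** The network is *approximately controllable* from $\mathcal I_u$ if $\mathcal R(\mathcal I_u)$ is the whole state space.

The space $\mathcal R(\mathbb Z^d)$ is the whole state space. Indeed, it contains $\ell^2\otimes b$, so it is invariant under $I\otimes A$ as well as under $A_{\rm sys}$.

**Problem 1.** Decide whether finitely many leaders make the network (1) approximately controllable with probability one.

## III. MAIN RESULTS

The unweighted Laplacian $\Gamma\Gamma^\intercal$ has spectrum $[0,4d]$. Define the *root locus*

$$\Sigma=\bigcup_{t\in[0,4d],\ W\in\mathcal W}\sigma(A-t\,bWC).\tag{4}$$

**Assumption 2.** The set $\mathcal W$ is convex, and $\varrho$ is $C^\infty$ on $\mathbb R^{1\times r}$ and positive in the interior of $\mathcal W$. The root locus is *planar*, that is, $\Sigma$ has nonempty interior in $\mathbb C$.

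**Theorem 1.** Let $d\ge2$, and let Assumptions 1 and 2 hold. Almost surely, $\mathcal R(\mathcal I_u)$ has infinite codimension for every finite set $\mathcal I_u$.

**Theorem 2.** Let $d=1$, and let Assumption 1 hold. Almost surely, the network is approximately controllable from every single vertex.

Under both assumptions, therefore, finitely many leaders suffice if and only if $d=1$. In Theorem 1 the leaders and the inputs may be chosen with full knowledge of the weights.

**Example 1.** Consider unit masses joined by springs and dampers, as in [1, Example 1]. Here $(A,b)$ is a double integrator, $C=I_2$, and $W_e=[k_e,\mu_e]$ has positive entries. The set $\Sigma$ consists of the roots of $s^2+t\mu s+tk$. For small $t>0$ these roots are not real, and they sweep out an open set as $(k,\mu)$ varies in an open set. So the root locus is always planar. For every density as in Assumption 2, one force approximately controls the infinite chain, while no finite number of forces does so for the infinite membrane. $\square$

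Let $E_N(x^*,\varepsilon)$ be the infimum of $\int_0^T\|u\|^2dt$ over the inputs that steer the network induced on $[-N,N]^d$ from zero to within $\varepsilon$ of $x^*$. By [1, Theorem 1], these finite networks are almost surely controllable once they contain a leader.

**Corollary 1.** Fix $T$ and $\mathcal I_u$. The following hold almost surely.

1. Under the hypotheses of Theorem 2, $\limsup_N E_N(x^*,\varepsilon)<\infty$ for every finitely supported $x^*$ and every $\varepsilon>0$.
2. Under the hypotheses of Theorem 1, there are a vertex $j$ and an $\varepsilon>0$ such that $E_N(\delta_j\otimes b,\varepsilon)\ge N^N$ for all large $N$.

**Remark 1.** For scalar weights, $\Sigma$ lies on a curve, so Theorem 1 concerns vector weights only. The case of $d\ge2$ with a non-planar root locus is not settled here.

**Remark 2.** In the setting of Theorem 1, suppose that $0\in\mathcal W$. Then the controllable weightings have probability zero but form a residual set in the product topology. Indeed, the condition that a given basis vector lies at distance less than $1/l$ from $\mathcal R(\mathcal I_u)$ is open. It is dense by [1, Theorem 1], because one can take generic weights in a large cube and zero weights elsewhere. The two usual meanings of "generic" thus give opposite answers.

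## IV. ANALYSIS

This section proves Theorem 1. We find a disc of frequencies in which a block of side $R$ has about $R^d$ modes, each visible from a leader with residue at least $R^{-KR}$. Interpolation at these modes shows that the value of a control polynomial at the center of the disc is bounded by the norm of the state it produces. This is incompatible with controllability.

### A. Preliminaries

Put $a(s)=\det(sI-A)$, $g(s)=C(sI-A)^{-1}b$, and

$$\omega_e(s)=W_eg(s),\qquad H(s)=I+\sum_e\omega_e(s)\beta_e\beta_e^\intercal,\qquad G=H^{-1}.\tag{5}$$

For a subgraph, the sum runs over its edges only. We have $H^\intercal=H$, and for $\xi\in\ell^2$,

$$(sI-A_{\rm sys})\big(\xi\otimes(sI-A)^{-1}b\big)=(H(s)\xi)\otimes b.\tag{6}$$

A point $s\notin\sigma(A)$ lies in $\Sigma$ exactly when $\mathcal Wg(s)$ meets the ray $(-\infty,-1/(4d)]$. The first lemma needs only Assumption 1.

**Lemma 1.**

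1. Let $s\notin\sigma(A)$, $g(s)\ne0$ and $0<\theta\le3/4$. If $P$ is multi-affine with largest coefficient modulus $\|P\|>0$, then for distinct edges $e_1,\dots,e_j$,
$$\mathbb E|P(\omega_{e_1},\dots,\omega_{e_j})|^{-\theta}\le\big(K+K/\|g(s)\|\big)^j\|P\|^{-\theta}.$$
2. Let $P$ be a Hilbert-space-valued polynomial in $j$ weights, of degree at most $k$ in each real coordinate. Let the coordinates of $W^*$ lie in a fixed bounded interval. For $0<t<1$, with probability at least $1-Kjt$,
$$\|P(W)\|\ge(ct)^{rjk}\|P(W^*)\|.$$

*Proof:* The real or the imaginary part of $\omega_e/\|g\|$ has a density bounded by $K$. Also $|\omega_e|\le K\|g\|$. Hence

$$\mathbb E|\alpha+\alpha'\omega_e|^{-\theta}\le K(|\alpha|+|\alpha'|\|g\|)^{-\theta},\tag{7}$$

and 1) follows by induction on $j$.

For 2), take the inner product with $P(W^*)$ to make $P$ scalar. The Remez inequality [21] states that $\sup_J|p|\le(4|J|/|Z|)^k\sup_Z|p|$ for a polynomial of degree at most $k$ and a subset $Z$ of an interval $J$, where $|\cdot|$ is length. Replace the coordinates of $W^*$ by those of $W$, one at a time. Each replacement multiplies $|P|$ by less than $(ct)^k$ with probability at most $Kt$. $\square$

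### B. A disc of localized frequencies

For the rest of this section, $d\ge2$ and Assumption 2 holds. Let $\mathcal O$ be the component of the complement of $\Sigma$, in the Riemann sphere, that contains $\infty$.

**Lemma 2.** There is $s_0\in\partial\mathcal O\setminus\sigma(A)$ such that $W\mapsto Wg(s_0)$ maps $\mathbb R^{1\times r}$ onto $\mathbb C$.

*Proof:* Suppose not. At each point of $\partial\mathcal O\setminus\sigma(A)$ the range is a real line containing a negative number, so $g$ is real there. By Lüroth's theorem, the entries of $g$ generate a field $\mathbb R(\varphi)$ with $\varphi$ a real rational function. Thus $\varphi$ is real on $\partial\mathcal O$, with finitely many exceptions.

The open set $\varphi(\mathcal O)$ then has its boundary in the extended real line, up to a finite set. It contains the point $\varphi(\infty)$ of that line, so it is dense in the sphere. Hence it meets the open set $\varphi({\rm int}\,\Sigma\setminus\sigma(A))$. This gives $s\notin\Sigma$ and $s'\in\Sigma\setminus\sigma(A)$ with $g(s)=g(s')$, which is impossible. $\square$

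Fix a two-dimensional subspace $\Pi\subset\mathbb R^{1\times r}$ on which $W\mapsto Wg(s_0)$ is bijective. All discs below lie in a compact neighborhood of $s_0$ that avoids $\sigma(A)$ and on which this bijectivity persists.

**Lemma 3.** There are a disc $D_0$ centered at $s_0$ and a set $\mathcal W_0\subset{\rm int}\,\mathcal W$ with nonempty interior such that the following hold, uniformly in $s\in D_0$ and in the subgraph.

1. If all weights lie in $\mathcal W_0$, then $H$ is invertible and $|G_{xy}|\le Ke^{-c|x-y|}$.
2. If the subgraph is finite, some weights are frozen in $\mathcal W_0$ and the others are random, then $H$ is almost surely invertible and $\mathbb E|G_{xy}|^{1/2}\le Ke^{-c|x-y|}$.
3. For any subgraph with random weights, the vectors $G\delta_y$ of its truncations to $[-N,N]^d$ converge almost surely in $\ell^2$. The limit $\phi_y$ satisfies $H\phi_y=\delta_y$ and $\mathbb E\|\phi_y\|^{1/2}\le K$.

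*Proof:* Let $\mathcal W_0$ be the convex set of points of $\mathcal W$ at distance at least $\varepsilon$ from its boundary, and let $D_0=D(s_0,c\varepsilon)$. Until $\varepsilon$ is fixed, constants do not depend on it.

1) The set $({\rm int}\,\mathcal W)g(s_0)$ misses the ray, since otherwise $s_0\in{\rm int}\,\Sigma$. So $\mathcal W_0g(s)$ stays at distance at least $c\varepsilon$ from the ray for $s\in D_0$. By convexity, every point of the numerical range of $H$ has the form $1+t\omega$ with $t\in[0,4d]$ and $\omega\in\mathcal W_0g(s)$. Its modulus is at least $\max(ct\varepsilon,1-Kt)\ge c\varepsilon$. Hence $\|G\|\le K/\varepsilon$. Conjugation by the diagonal weight $e^{c\varepsilon|x-y|}$ changes $H$ by $O(c\varepsilon)$ in norm. For small $c$ this gives

$$|G_{xy}|^{1/2}\le\kappa(x,y):=K\varepsilon^{-1/2}e^{-c\varepsilon|x-y|}.$$

2) By 1), $\det H$ is a nonzero multi-affine polynomial in the random $\omega_e$. So $m(x)=\mathbb E|G_{xy}|^{1/2}$ is finite by Lemma 1. Call $e$ *bad* if $W_e\notin\mathcal W_0$. Since $\varrho$ is smooth, the probability $\pi_\varepsilon$ of this event decays faster than any power of $\varepsilon$. Compare $H$ with the operator obtained by moving all bad weights into $\mathcal W_0$. The resolvent identity gives

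$$|G_{xy}|^{1/2}\le\kappa(x,y)+K\sum_{e=(i,j)}\kappa(x,i)\,\mathbf 1_{e\ {\rm bad}}\,|\beta_e^\intercal G\delta_y|^{1/2}.$$

As a function of $\omega_e$, the quantity $\beta_e^\intercal G\delta_y$ is a constant divided by an affine function. Hölder's inequality and (7) with $\theta=3/4$ therefore give

$$\mathbb E\big[\mathbf 1_{e\ {\rm bad}}|\beta_e^\intercal G\delta_y|^{1/2}\big]\le K\pi_\varepsilon^{1/3}\,\mathbb E|\beta_e^\intercal G\delta_y|^{1/2}.$$

So the finite number $\bar m=\sup_xe^{c\varepsilon|x-y|/2}m(x)$ satisfies $\bar m\le K\varepsilon^{-1/2}+K\pi_\varepsilon^{1/3}\varepsilon^{-d-1/2}\bar m$. Fix $\varepsilon$ so that the last coefficient is below $1/2$.

3) By the resolvent identity, 2) and the Cauchy–Schwarz inequality, the difference between the vectors of consecutive truncations satisfies $\mathbb E\|\cdot\|^{1/4}\le KN^de^{-c(N-|y|)}$. This is summable in $N$. The moment bound follows from Fatou's lemma. $\square$

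### C. Modes of a finite block

For a finite subgraph, a *mode* is a zero of $\det H$ in $D_0$. Write $H^e,G^e$ for the operators with the edge $e$ deleted, and put

$$M_e=\beta_e^\intercal G^e\beta_e,\qquad\psi_e=G^e\beta_e/M_e.$$

Then $\det H=(1+\omega_eM_e)\det H^e$. At a mode where $H^e$ is invertible, the kernel of $H$ is spanned by $\psi_e$.

Fix the other weights and the component $W''$ of $W_e$ orthogonal to $\Pi$. Let $\Xi(s)$ be the unique point of $W''+\Pi$ with $\Xi(s)g(s)=-1/M_e(s)$. This is the value of $W_e$ that makes $s$ a mode. Since $M_e'=-M_e^2\,\psi_e^\intercal(H^e)'\psi_e$, differentiation gives

$$(d\Xi)\,g=-\lambda_e\,ds,\qquad\lambda_e:=\psi_e^\intercal H'\psi_e\ \text{ evaluated at }W_e=\Xi(s).$$

So the absolute Jacobian ${\rm Jac}\,\Xi$ is comparable to $|\lambda_e|^2$. By the area formula, for any $\chi\ge0$,

$$\mathbb E_{W_e}\sum_z\chi(z,W'')=\iint\chi(s,W'')\,\varrho(\Xi(s))\,{\rm Jac}\,\Xi(s)\,ds\,dW'',\tag{8}$$

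where $z$ runs over the modes at which $H^e$ is invertible. The definitions of $M_e,\psi_e,\Xi,\lambda_e$ also apply on the infinite lattice when $H^e$ is invertible.

**Lemma 4.** There are $s_*\in D_0$, $W^0\in{\rm int}\,\mathcal W_0$, a finite edge set $X$, an edge $e_*\in X$, and weights $W^*_e\in{\rm int}\,\mathcal W$ on the whole lattice, equal to $W^0$ outside $X$, with the following property. At $s_*$, the operator $H^{e_*}$ is invertible, $\Xi(s_*)=W^*_{e_*}$, and $\lambda_{e_*}\ne0$.

*Proof:* See the appendix. $\square$

An *$R$-block* is a connected subgraph, with a root $o$, that contains a cube of side $R$ and has diameter at most a fixed multiple of $R$. Put $\rho=(\log R)^{-2}$.

**Proposition 1.** There is a disc $D$ centered at $s_*$, with closure in $D_0$, such that for large $R$ any given $R$-block has the following properties with probability at least $1-K/R$.

1. Each disc of radius $\rho^2/4$ in $D$ contains at least $c\rho^4R^d$ modes.
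2. Each mode in $D$ is simple and lies at distance at least $R^{-K}$ from all other modes.
3. At each mode in $D$, the residue of $G_{oo}$ has modulus at least $R^{-KR}$.

*Proof:* **Step 1: the expected number of modes.** Let $e$ be a translate of $e_*$ in the cube, at distance more than $\ell$ from its boundary. Translate $X$ and $W^*$ with it. Consider the event that all other weights within distance $\ell$ of $e$ are within $\eta$ of $W^*$. Its probability is positive and independent of $R$. Condition on these weights.

Let $\hat H$ be obtained by setting the weights on $X$ to $W^0$, and let $H_0$ belong to the whole lattice with constant weight $W^0$. Their inverses satisfy $\hat G-G_0=\hat G(H_0-\hat H)G_0$. Parts 1) and 2) of Lemma 3 give

$$\mathbb E\|(\hat G-G_0)\Gamma_X\|^{1/2}\le K(\eta^{1/2}+e^{-c\ell}).$$

Write $H^e=\hat H+\Gamma_X\Omega\Gamma_X^\intercal$ with $\Omega$ diagonal. Then

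$$G^e\Gamma_X=\hat G\Gamma_X(I+\Omega\Gamma_X^\intercal\hat G\Gamma_X)^{-1}.$$

The right side is continuous in $(\hat G\Gamma_X,\Omega)$ near the data of Lemma 4. Take $\eta$, $1/\ell$ and the radius of $D$ small. Then, for each $s\in D$, the following holds with conditional probability at least $1/2$: for all $W''$ within $\eta$ of its value in Lemma 4,

$$\varrho(\Xi(s))\ge c,\qquad|\lambda_e|\ge c,\qquad\|\psi_e\|\le K.$$

By (8), each disc $D'\subset D$ contains on average at least $c|D'|$ modes with $H^e$ invertible and $\|\psi_e\|\le K$. A mode is counted in this way for at most $K$ edges, because $\beta_e^\intercal\psi_e=1$ and $\sum_e|\beta_e^\intercal\psi|^2\le4d\|\psi\|^2$. Summing over $e$, the expected number of modes in $D'$ is at least $cR^d|D'|$.

**Step 2: concentration.** Let $\chi$ be a fixed smooth bump function rescaled to $D'$, so that $\int|\nabla^2\chi|\le K$. Counting multiplicity,

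$$Z:=\sum_z\chi(z)=\frac1{2\pi}\int\nabla^2\chi\,\log|\det H|.$$

Up to a term independent of $W_e$, this equals

$$\frac1{2\pi}\int\nabla^2\chi\,\log\frac{|1+\omega_eM_e|}{1+|M_e|},$$

whose second moment is at most $K$ by (7). The Efron–Stein inequality [22] states that ${\rm Var}\,Z\le\sum_e\mathbb E(Z-Z_e)^2$ whenever each $Z_e$ is a function of the weights other than $W_e$. Hence ${\rm Var}\,Z\le KR^d$. Chebyshev's inequality, applied to a grid of $K\rho^{-4}$ discs of radius $\rho^2/16$, proves 1) with multiplicities counted.

**Step 3: transmission to the root.** Put $J_e=\beta_e^\intercal G^e\delta_o$. We claim that, for fixed $s\in D$,

$$\Pr\big(|J_e(s)|<R^{-KR}\big)\le KR^{-5d}.\tag{9}$$

Take a shortest path from $o$ to the set of endpoints of $e$. Let $X'$ consist of the edges other than $e$ that meet this path, so $|X'|\le KR$. Let $\bar G$ be the inverse with $X'\cup\{e\}$ deleted, and put

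$$\Theta=\det\big(I+{\rm diag}\{\omega_f\}_{f\in X'}\,\Gamma_{X'}^\intercal\bar G\,\Gamma_{X'}\big).$$

By Cramer's rule, $\Theta J_e$ is multi-affine in the $\omega_f$, $f\in X'$. Choose bounded real weights giving $\omega_f=1$ on the path and $\omega_f=0$ on the rest of $X'$. The path is then isolated, and $\Theta J_e$ is, up to sign, the corner cofactor of its tridiagonal matrix. This cofactor is $\pm1$.

Lemma 1.2 with $t=R^{-6d}$ now gives $|\Theta J_e|\ge R^{-KR}$ for the random weights. Lemma 3.2 and Markov's inequality give $|\Theta|\le R^{KR}$. Each estimate fails with probability at most $KR^{-5d}$, which proves (9).

**Step 4: separation and residues.** A null vector of $H(z)$ satisfies $\psi=-\sum_e\omega_e\beta_e\beta_e^\intercal\psi$. Hence, for some edge $e$, it can be normalized so that

$$\beta_e^\intercal\psi=1,\qquad\|\psi\|\le KR^{d/2}|\omega_e(z)|.$$

We then say that $z$ *belongs to* $e$. In particular, $|\omega_e(z)|\ge cR^{-d/2}$.

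Fix $z$ and the other weights. If two values $\omega,\tilde\omega$ of $\omega_e(z)$ admit null vectors $\psi,\tilde\psi$ with this normalization, symmetry gives $0=(\omega-\tilde\omega)(\beta_e^\intercal\psi)(\beta_e^\intercal\tilde\psi)=\omega-\tilde\omega$. So almost surely no zero of $\det H^e$ belongs to $e$. Formula (8) therefore applies to all modes belonging to $e$, and at these modes ${\rm Jac}\,\Xi\le K\|\psi_e\|^4\le KR^{2d}$.

Let $\tau=R^{-3d}$. Let $B_e$ be the set of $s\in D$ that lie within $\tau$ of a zero of $\det H^e$ or satisfy $|J_e(s)|<R^{-KR}$. This set is independent of $W_e$, and $\mathbb E|B_e|\le KR^{-5d}$. By (8), a mode belonging to $e$ lies in $B_e$ with probability at most $KR^{-3d}$. It has $|\lambda_e|\le\tau$ with probability at most $K\tau^2$. Also, $\int_{D_0}|M_e|^{1/2}>R^{2d}$ has probability at most $KR^{-2d}$. Exclude these events for all $KR^d$ edges.

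Now let $z\in D$ belong to $e$, and put $h=1+\omega_eM_e$. This function is analytic on $D(z,\tau)$. By the sub-mean inequality it is bounded by $R^K$ on $D(z,\tau/2)$. Moreover $|h'(z)|=|M_e\lambda_e|\ge c\tau$, since $M_e(z)=-1/\omega_e(z)$. Taylor's formula gives 2). Finally,

$$G_{oo}=G^e_{oo}-\omega_eJ_e^2/h$$

has residue $-\omega_eJ_e^2/h'$ at $z$, and $|h'(z)|\le R^K$. This gives 3). $\square$

### D. A bounded point evaluation

Fix a cube $Q=[-\ell,\ell]^d$. The *exterior network* is the network induced on $\mathbb Z^d\setminus Q$. Its leaders $o_1,\dots,o_m$ are the vertices adjacent to $Q$. Put $\Delta=[\delta_{o_1},\dots,\delta_{o_m}]$. In the next proposition, $A_{\rm sys}$ and $H$ refer to this network.

**Proposition 2.** Almost surely there is a finite random number $K_*$ such that all polynomial vectors $p=(p_1,\dots,p_m)$ satisfy

$$\|p(s_*)\|\le K_*\|v\|,\qquad\text{where }v=\sum_{i=1}^mp_i(A_{\rm sys})(\delta_{o_i}\otimes b).\tag{10}$$

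*Proof:* **Step 1: an approximate equation.** Assume $\|v\|\le1$. Polynomial division gives a state-valued polynomial $x(s)$ with $(sI-A_{\rm sys})x(s)=\Delta p(s)\otimes b-v$. Put

$$\xi(s)=\Delta p(s)-\sum_e(\beta_e\beta_e^\intercal\otimes W_eC)\,x(s),\qquad q(s)=\Delta^\intercal\xi(s).$$

Then $x=(I\otimes(sI-A)^{-1})(\xi\otimes b-v)$. Substituting this into the definition of $\xi$ gives

$$\|H(s)\xi(s)-\Delta p(s)\|\le K\qquad(s\in D).\tag{11}$$

We will bound the $\mathbb C^{2m}$-valued polynomial $(p,q)$.

**Step 2: one block for each leader.** Let $k$ be a large power of two and let $R=\lceil k^{2/(2d-1)}\rceil$. Since $d\ge2$,

$$R\log R+R^{d-1}\log R=o(k),\qquad k=o(\rho^4R^d).\tag{12}$$

All $o(\cdot)$ terms below are deterministic.

List the leaders on the face $x_1=\ell+1$ by nonincreasing $x_2$. From the $j$th one, move in the first coordinate direction to $x_1=3jR$, and then in the second direction to $x_2=\ell+1$. Attach the cube

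$$[3jR,3jR+R]\times[\ell+1,\ell+1+R]\times[-\ell,R-\ell]^{d-2}.$$

Treat the other faces symmetrically. For large $R$, these vertex sets induce disjoint $R$-blocks $\mathcal U_i$ rooted at $o_i$. The set $\mathcal C$ of edges of the exterior network that leave a block has $|\mathcal C|\le KR^{d-1}$.

Let $\phi_y(s)$ be the vectors of Lemma 3.3 for the exterior network with $\mathcal C$ deleted. Almost surely they exist for almost every $s\in D$. Let $\Phi$ have the columns $\phi_{o_i}$, and let $\Phi_{\mathcal C}$ have the columns $\phi_i-\phi_j$ for $(i,j)\in\mathcal C$. With $M=\Gamma_{\mathcal C}^\intercal\Phi_{\mathcal C}$ and $\Omega={\rm diag}\{\omega_e\}_{e\in\mathcal C}$, define

$$\vartheta=\det(I+M\Omega),\qquad\Psi=\vartheta\Phi-\Phi_{\mathcal C}\,\Omega\,{\rm adj}(I+M\Omega)\,\Gamma_{\mathcal C}^\intercal\Phi.$$

Both are multi-affine in the weights on $\mathcal C$, and direct multiplication gives $H\Psi=\vartheta\Delta$.

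Let $\Lambda=2+K\sum_y\|\phi_y\|$, where $y$ runs over the leaders and the endpoints of $\mathcal C$. Put $w=\Lambda^{-|\mathcal C|-1}$. For $K$ large enough, $w|\vartheta|\le1$ and $w\|\Psi\|\le2$. So the pointwise linear map

$$\mathcal T(p,q)=w\,(\vartheta q-\Psi^\intercal\Delta p)$$

has norm at most $3$ at almost every $s$. For the pair of Step 1, symmetry of $H$ gives $\mathcal T(p,q)=w\Psi^\intercal(H\xi-\Delta p)$. By (11),

$$\|\mathcal T(p,q)(s)\|\le K\quad\text{for almost every }s\in D.\tag{13}$$

With probability at least $1-K/R$, Proposition 1 holds for all the $\mathcal U_i$, and $\int_D\Lambda^{1/2}\le R^d$. These events and $w$ do not involve the weights on $\mathcal C$. Fix all other weights so that the events occur.

**Step 3: the disconnected blocks.** Take a disc $D(z,3\rho)\subset D$ and use the coordinate $\zeta=(s-z)/\rho$. Let $\mathcal P$ be the $4mk$-dimensional space of $\mathbb C^{2m}$-valued polynomials in $\zeta$ of degree less than $2k$, with the Euclidean norm of the coefficients. Regard $\mathcal T$ as a map from $\mathcal P$ to $L^2$ of the unit disc with normalized area. Its norm is at most $3$.

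Let $\mathcal T_0$ be the value of $\mathcal T$ when the weights on $\mathcal C$ are zero. For $(\hat p,\hat q)\in\mathcal P$, the $i$th component of $\mathcal T_0(\hat p,\hat q)$ is $w(\hat q_i-f_i\hat p_i)$, where $f_i$ is the function $G_{oo}$ of the block $\mathcal U_i$. We claim that

$$\|(\hat p,\hat q)\|\le e^{o(k)}\|\mathcal T_0(\hat p,\hat q)\|.\tag{14}$$

Let $\epsilon_1,\dots,\epsilon_{2k}$ be the $2k$th roots of unity. By Proposition 1 and (12), the block $\mathcal U_i$ has distinct modes $\zeta_j\in D((1-\rho/2)\epsilon_j,\rho/4)$. Surround $\zeta_j$ by a disc $D_j$ of radius $R^{-K}$ that contains no other mode. By Jensen's inequality, the mean of $\log\Lambda$ on $D_j$ is at most $K\log R$. So the mean of $\log(1/w)$ is $o(k)$. The sub-mean inequality then gives, for every $F$ analytic on $D_j$,

$$|F(\zeta_j)|\le e^{o(k)}\|wF\|_{L^2(D_j)}.\tag{15}$$

Apply this to $F=(\zeta-\zeta_j)(\hat q_i-f_i\hat p_i)$. The residue bound and (12) yield $|\hat p_i(\zeta_j)|\le e^{o(k)}\|\mathcal T_0(\hat p,\hat q)\|$.

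The Lagrange polynomials of the nodes $\zeta_j$ are bounded by $e^{o(k)}$ on the unit circle. To see this, recall that $\log|1-\epsilon|$ has mean zero on that circle. Comparing sums with integrals gives, for $|\zeta|=1$,

$$\sum_{l\ne j}\log|\zeta-\zeta_l|\le\sum_{l\ne j}\log(|\zeta-\epsilon_l|+\rho)=o(k).$$

In $\sum_{l\ne j}\log|\zeta_j-\zeta_l|$, the terms with $|\epsilon_j-\epsilon_l|>4\rho$ are at least $\log(|\epsilon_j-\epsilon_l|-2\rho)$. They contribute at least $-o(k)$ in the same way. The other $O(k\rho)$ terms contribute at least $-Kk\rho\log R=-o(k)$, by the separation of the modes.

Interpolation therefore bounds $\|\hat p_i\|$ as in (14). Since $w|f_i|\le1$, the same bound holds for $\|w\hat q_i\|_{L^2}$. Applying (15) to $\hat q_i$ and interpolating again proves (14).

**Step 4: reconnecting the blocks.** The exterior power $\bigwedge^{4mk}\mathcal T$ is a Hilbert-space-valued polynomial in the weights on $\mathcal C$, of degree at most $4mk$ in each coordinate. Its norm is the product of the singular values of $\mathcal T$. By (14), this norm is at least $e^{-o(k^2)}$ at zero. Apply Lemma 1.2 with $t=R^{-d}$, and use $k|\mathcal C|\log R=o(k^2)$. With probability at least $1-K/R$,

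$$\Big\|\bigwedge\nolimits^{4mk}\mathcal T\Big\|\ge e^{-o(k^2)}.\tag{16}$$

Let $\mathbf v\in\mathcal P$ have degree less than $k$, and put $\mathbf v_l=\zeta^l\mathbf v$ for $0\le l<k$. Since $\mathcal T$ acts pointwise, $\|\mathcal T\mathbf v_l\|\le\|\mathcal T\mathbf v\|$. Together with $\|\mathcal T\|\le3$, this gives

$$\Big\|\bigwedge\nolimits^{4mk}\mathcal T\Big\|\;\|\mathbf v_0\wedge\dots\wedge\mathbf v_{k-1}\|\le3^{4mk}\|\mathcal T\mathbf v\|^k.$$

For $|\zeta_0|\le1/20$, the translation $\exp(\zeta_0\,d/d\zeta)$ has norm at most $e^{k/10}$ on $\mathcal P$. It maps the wedge above to the wedge of the polynomials $\zeta^l\mathbf v(\zeta+\zeta_0)$. The latter has norm at least $\|\mathbf v(\zeta_0)\|^k$, because the coefficient matrix is block triangular. Hence (16) implies

$$\|\mathbf v(\zeta_0)\|\le e^{k/10+o(k)}\|\mathcal T\mathbf v\|\qquad(|\zeta_0|\le1/20).\tag{17}$$

**Step 5: descent through the scales.** Suppose that the pair of Step 1 satisfies $\|(p,q)\|\le e^k$ on $D(z,3\rho)$. Its Taylor polynomial $\mathbf v$ of degree less than $k$ differs from it by at most $2$ on $|\zeta|\le1$. So $\|\mathcal T\mathbf v\|\le K$ by (13). For large $k$, (17) gives $\|(p,q)\|\le e^{k/2}$ on $D(z,\rho/20)$.

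Use $K\rho^{-2}$ centers $z$ forming a $\rho/20$-net. The total failure probability at scale $k=2^j$ is at most $K\rho^{-2}/R$, which is summable in $j$. Write $\rho_j$ for the value of $\rho$ at this scale. By the Borel–Cantelli lemma, there is almost surely a $j_0$, independent of $p$, such that for $j\ge j_0$ and $D(s_*,\tau)\subset D$,

$$\sup_{D(s_*,\tau)}\|(p,q)\|\le e^{2^j}\quad\Longrightarrow\quad\sup_{D(s_*,\tau-4\rho_j)}\|(p,q)\|\le e^{2^{j-1}}.$$

Since $\rho_j\le Kj^{-2}$, we may increase $j_0$ until $4\sum_{j\ge j_0}\rho_j$ is less than the radius of $D$. Every polynomial satisfies the left side on $D$ for some $j\ge j_0$. Iterating down to $j_0$ gives $\|p(s_*)\|\le e^{2^{j_0}}$, and (10) follows by homogeneity. $\square$

**Proof of Theorem 1:** Suppose that the exterior network is approximately controllable. By (10), the map $v\mapsto p_1(s_*)$ extends to a bounded linear functional on its state space. This functional equals $1$ at $\delta_{o_1}\otimes b$ and vanishes on the range of $s_*I-A_{\rm sys}$. But Lemma 3.3 and (6) show that $\delta_{o_1}\otimes b$ almost surely lies in that range. Hence, almost surely, the exterior network is not approximately controllable for any $\ell$.

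Given $\mathcal I_u$, choose $Q\supset\mathcal I_u$. Consider the vectors $Y$ with $Y^\intercal v=0$ for all reachable states $v$ of the exterior network. They form a nonzero space, invariant under the transposed exterior state operator, and they satisfy $Y_{o_i}^\intercal b=0$. Extend them by zero to $Q$. Then $Y^\intercal(\beta_e\otimes b)=0$ for every edge $e$ meeting $Q$. So the extended space is invariant under the transposed state operator of the whole lattice. It therefore annihilates $\mathcal R(Q)\supset\mathcal R(\mathcal I_u)$.

If $\mathcal R(\mathcal I_u)$ had finite codimension, the increasing spaces $\mathcal R([-\ell,\ell]^d)$ would become equal to $\mathcal R(\mathbb Z^d)$, the whole state space, for some $\ell$. This has just been excluded. $\square$

## V. THE CHAIN AND THE ENERGY BOUNDS

Let $d=1$ and suppose only Assumption 1. Write $\omega_x$ and $\beta_x$ for the edge $(x-1,x)$. Let $\mathcal F$ be the finite set formed by $\sigma(A)$ and the zeros of $g$, and put $\gamma(s)=\min\{1,{\rm dist}(s,\mathcal F)\}$. Constants may depend on a bounded set containing $s$. Thus $\|g\|+1/\|g\|\le K\gamma^{-K}$.

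On the right half-line define

$$H_+^R=I+\omega_1\delta_1\delta_1^\intercal+\sum_{x=2}^R\omega_x\beta_x\beta_x^\intercal,\qquad G^R=(H_+^R)^{-1},\qquad\phi_+^R=G^R\delta_1.$$

Define $H_-^R$ and $\phi_-^R$ by reflection. The transfer matrices are $T_x=\mathsf U(1/\omega_x)\mathsf N$, where

$$\mathsf U(t)=\begin{bmatrix}1&t\\0&1\end{bmatrix},\qquad\mathsf N=\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$

**Lemma 5.** For $s\notin\mathcal F$, we have $\mathbb E\|T_1\cdots T_j\|^{-2}\le K\exp\big(-cj/(1+\|g(s)\|)^2\big)$.

*Proof:* See the appendix. $\square$

**Proposition 3.** For $s\notin\mathcal F$,

$$\mathbb E|G^R_{xy}|^{1/2}\le K\gamma^{-K}.\tag{18}$$

This also holds if $\omega_1$ is replaced by zero. Moreover, $\phi^R_+$ converges almost surely in $\ell^2$ to a vector $\phi_+$, and

$$\mathbb E\|\phi_+\|^{1/4}\le K\gamma^{-K},\qquad\mathbb E\|\phi_+-\phi_+^R\|^{1/4}\le K\gamma^{-K}e^{-c\gamma^KR}.\tag{19}$$

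*Proof:* Treat $\delta_1$ as the vector of the first edge. With $V=H_+^R-I$, we have $G^R=I-V+VG^RV$. So it suffices to bound $\beta_e^\intercal G^R\beta_f$. Let $M$ be the matrix of these quantities with the edges $e,f$ deleted. For $e=f$ the quantity is $M/(1+\omega_eM)$. For $e\ne f$ it is

$$\frac{M_{ef}}{1+\omega_eM_{ee}+\omega_fM_{ff}+\omega_e\omega_f\det M},\qquad\text{where }|M_{ef}|^2\le|M_{ee}M_{ff}|+|\det M|.$$

In both cases the numerator is at most twice the largest coefficient of the denominator. Lemma 1.1 gives (18).

Put $v_R=(1,0)^\intercal$ and $v_{x-1}=T_xv_x$, and let $\xi_x$ be the first entry of $v_x$. Then $H_+^R(\xi_1,\dots,\xi_R)^\intercal=\omega_1\xi_0\delta_1$. So the $x$th entry of $\phi_+^R$ is $\xi_x/(\omega_1\xi_0)$.

We have $\omega_xT_x=\omega_x\mathsf N+\mathsf E$ with $\mathsf E=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$. The four products of two factors from $\{\mathsf N,\mathsf E\}$ form a basis of the $2\times2$ matrices. For $x\ge4$, therefore, $\omega_1\omega_2\omega_{x-1}\omega_x\xi_0$ is multi-affine in these four variables and has a coefficient of modulus at least $c\|T_3\cdots T_{x-2}\|\,\|v_x\|$. Lemmas 1 and 5, together with (18) for $x\le3$, give

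$$\mathbb E|(\phi_+^R)_x|^{1/2}\le K\gamma^{-K}e^{-c\gamma^Kx}.$$

Finally, $\phi_+^{R+1}-\phi_+^R=-\omega_{R+1}(\phi_+^R)_R\,G^{R+1}\beta_{R+1}$. The Cauchy–Schwarz inequality and summation over $R$ prove (19). $\square$

**Proof of Theorem 2:** **Step 1: the good event.** Almost surely, the following hold for every compact $Z\subset\mathbb C\setminus\mathcal F$.

- (a) $\int_Z\|\phi_\pm-\phi_\pm^R\|^{1/4}\le e^{-cR}$ for all large $R$, with $c$ depending on $Z$.
- (b) $\int_{\gamma<1}\gamma^K\|\phi_+\|^{1/4}<\infty$.
- (c) For all large $R$, each zero $z\in Z$ of $\omega_1\det H_-^R$ is farther than $R^{-10}$ from the zeros of $\det H_+^R$.

Properties (a) and (b) follow from (19) and the Borel–Cantelli lemma. For (c), there are at most $KR$ such points $z$, and failure at $z$ forces $\|G^R(z)\|\ge cR^{10}$. A zero of $\det H_-^R$ is independent of $H_+^R$. A zero of $\omega_1$ is independent of the remaining weights, and the first edge term vanishes there. In both cases (18) bounds the failure probability by $KR^{-3}$. The total $KR^{-2}$ is summable.

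Fix weights in this event, and let $Y^\intercal$ annihilate $\mathcal R(\{0\})$. Put $y_x(s)=Y_x^\intercal(sI-A)^{-1}b$. For large $|s|$, put

$$\eta_x(s)=Y^\intercal(sI-A_{\rm sys})^{-1}(\delta_x\otimes b).$$

By (6) and symmetry, $H\eta=y$. Also $\eta_0=0$. Define

$$F^R=y^\intercal\phi_+^R,\qquad\tilde F^R=-(y_0+\omega_0\,y^\intercal\phi_-^R)/\omega_1.$$

These are rational functions of degree at most $KR$. By (a), they converge exponentially fast in $L^\theta(Z)$, with $\theta=1/(8n)$, to limits $F$ and $\tilde F$. For large $|s|$, the equations $H\eta=y$ and $\eta_0=0$ give $F=\tilde F=\eta_1$.

**Step 2: $F=\tilde F$ almost everywhere.** Let $h_R=F^R-\tilde F^R$ and $h=F-\tilde F$. On a closed disc avoiding $\mathcal F$, almost every point satisfies $|h_R-h|\le e^{-cR}$ for all large $R$. Hence

$$\max\{-c,\ \min\{0,R^{-1}\log|h_R|\}\}\longrightarrow-c\,\mathbf 1_{\{h=0\}}$$

almost everywhere. The gradients of these functions are bounded by $R^{-1}\sum_z|s-z|^{-1}$, summed over the zeros and poles of $h_R$. So the gradients are bounded in $L^{3/2}$ of the disc, and $\mathbf 1_{\{h=0\}}$ lies in the Sobolev space $W^{1,3/2}$. An indicator function in this space is constant almost everywhere. Since $\mathbb C\setminus\mathcal F$ is connected and $h=0$ near infinity, $h=0$ almost everywhere.

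**Step 3: $F$ is rational.** Work on a disc in the interior of some $Z$, and put $\tau=R^{-10}$. Choose a Lipschitz function $0\le\chi\le1$ with $|\nabla\chi|\le3/\tau$. Let it equal $1$ within $\tau/3$ of the zeros of $\det H_+^R$, and $0$ beyond distance $2\tau/3$. By (c), the function

$$\hat F^R=(1-\chi)F^R+\chi\tilde F^R$$

has no poles in the disc. It converges to $F$ in $L^\theta$, and $\bar\partial\hat F^R=-h_R\,\bar\partial\chi$. The support of $\nabla\chi$ stays at distance at least $\tau/3$ from the poles of $h_R$, and $\int_Z|h_R|^\theta$ is exponentially small by Step 2. The sub-mean inequality shows that $\bar\partial\hat F^R\to0$ uniformly.

Subtracting the Cauchy transform of $\bar\partial\hat F^R$ gives analytic functions that converge to $F$ in $L^\theta$. So $F$ agrees almost everywhere with a function analytic outside $\mathcal F$. By (b) and the sub-mean inequality, its singularities are poles of order at most a deterministic $\nu$. It is bounded near the zeros of $g$, where $H$ is close to $I$. Hence $a^\nu\eta_1$ is a polynomial.

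**Step 4: conclusion.** The function $Y^\intercal a(A_{\rm sys})^\nu(sI-A_{\rm sys})^{-1}(\delta_1\otimes b)$ differs from $a^\nu\eta_1$ by a polynomial and vanishes at infinity. So it is zero. Since $Y$ was arbitrary,

$$a(A_{\rm sys})^\nu\,\mathcal R(\{1\})\subset\mathcal R(\{0\}).$$

By translation and reflection invariance, almost surely the same holds for every ordered pair of neighbors. It follows that every $\eta_x$ is rational with poles only in $\sigma(A)$.

Controllability and observability give $(ag)(\lambda)\ne0$ for $\lambda\in\sigma(A)$. So almost surely $\alpha_x(\lambda):=(a\omega_x)(\lambda)\ne0$ for all $x$ and all such $\lambda$. The three-term recurrence $aH\eta=ay$ then shows that the pole orders do not increase along the chain. Thus $a^\nu\eta_x$ is a polynomial for every $x$. As above, $Y^\intercal a(A_{\rm sys})^\nu$ annihilates $\mathcal R(\mathbb Z)$, so it is zero.

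If $Y\ne0$, then $A_{\rm sys}$ has a square-summable left eigenvector $\tilde Y$ for some $\lambda\in\sigma(A)$. Put $\tilde y_x=\tilde Y_x^\intercal b$. Multiplying (6) by $a(s)$ and setting $s=\lambda$ shows that $\alpha_x(\lambda)(\tilde y_x-\tilde y_{x-1})$ is independent of $x$. This sequence is square summable, hence zero, and so $\tilde y=0$. Then $\tilde Y_x^\intercal[\lambda I-A,\ b]=0$ for all $x$, contradicting controllability of $(A,b)$. Therefore $Y=0$. Translation invariance gives the result for every vertex. $\square$

**Proof of Corollary 1:** The vectors $A_{\rm sys}^l(\delta_i\otimes b)$, $i\in\mathcal I_u$, coincide for the truncated and the infinite network when $l\le N-K$. By the exponential series, the two input-to-state maps at time $T$ differ in norm by at most $K^N/N!$.

For $d=1$, take an input with error below $\varepsilon/2$ on the infinite chain. It has error below $\varepsilon$ on all large truncations.

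For $d\ge2$, some $\delta_j\otimes b$ has distance $2\varepsilon>0$ from $\mathcal R(\mathcal I_u)$, since otherwise this space would contain $\mathcal R(\mathbb Z^d)$. An input with error at most $\varepsilon$ on the truncation must then have norm at least $\varepsilon N!/K^N$. Its energy exceeds $N^N$ for large $N$. $\square$

## VI. CONCLUSIONS

For controllable and observable SIMO subsystems with i.i.d. weights of bounded, compactly supported density, the one-leader theorem of [1] extends to the infinite chain. If the density is also smooth, with convex support and positive inside it, and the root locus is planar, then no finite number of leaders suffices on $\mathbb Z^d$ for $d\ge2$. The lattice dimension, which plays no role in the finite criterion, then decides whether every fixed target can be approximated at a size-independent cost. For $d\ge2$, non-planar root loci and non-smooth densities, such as uniform ones, are not covered.

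## APPENDIX

**Proof of Lemma 4:** Since $s_0\in\Sigma$ and eigenvalues depend continuously on $W$, there are $s_1\in D_0$ and $t_1\in(0,4d]$ such that $-1/t_1$ lies in the open set $O=({\rm int}\,\mathcal W)g(s_1)$. Choose $W^0\in{\rm int}\,\mathcal W_0$ with $\omega^0=W^0g(s_1)$ not real. Let $G_0$ belong to the lattice with constant weight $W^0$. Then

$$\Gamma^\intercal G_0(s_1)\Gamma=\varphi(\Gamma^\intercal\Gamma),\qquad\varphi(t)=\frac t{1+\omega^0t}.$$

This operator is normal and translation invariant. Its spectral measure per edge, $\mu$, has support $\varphi([0,4d])$, which is a proper arc of a circle.

We use a standard argument for Toeplitz matrices. Let $X$ be the edge set of a growing cube, and put $M_X(s)=\Gamma_X^\intercal G_0(s)\Gamma_X$. The eigenvalues of $M_X(s_1)$ lie in the closed disc bounded by that circle. By the exponential decay of $G_0$, the normalized traces of its powers converge to the moments of $\mu$. Therefore, sweeping any limit of the eigenvalue distributions onto the circle by the Poisson kernel gives $\mu$. Mass in the open disc would give $\mu$ full support, so every limit equals $\mu$.

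For a large cube, $M_X(s_1)$ thus has an eigenvalue $z$ close to $\varphi(t_1)$. The number $\omega^0-1/z$ is then close to $-1/t_1$, so it lies in $O\setminus\{0\}$. Consequently

$$\mathcal D(s,W_X)=\det\big(I+M_X(s)\,{\rm diag}\{(W_e-W^0)g(s)\}_{e\in X}\big)$$

vanishes at $s=s_1$ for some weights $W^*_X$ in ${\rm int}\,\mathcal W$ with all $\omega_e\ne0$.

At $s_1$, $\mathcal D$ is a nonzero multi-affine polynomial in the $\omega_e$. It is therefore square-free, and the zeros with nonzero gradient are dense in its zero set. After a small change of $W_X^*$, we may assume that $\partial\mathcal D/\partial\omega_{e_*}\ne0$ for some $e_*\in X$. Then $\mathcal D\ne0$ when $W_{e_*}$ is replaced by zero. Hence $H^{e_*}(s_1)$ is invertible and $\Xi(s_1)=W^*_{e_*}$.

Suppose that $\lambda_{e_*}$ vanished identically near $s_1$. Then $\Xi$ would be constant, and $\mathcal D(s,W_X^*)$ would vanish near $s_1$. But this function is analytic on the connected set $\mathcal O\cup D_0$ and equals $1$ at infinity. So $\lambda_{e_*}(s_*)\ne0$ for some $s_*$ arbitrarily close to $s_1$. Replacing $W^*_{e_*}$ by $\Xi(s_*)$ completes the proof. $\square$

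**Proof of Lemma 5:** The formula $\pi(T)f=f\circ T^{-1}$ defines a unitary representation of $SL_2(\mathbb C)$ on $L^2(\mathbb C^2)$. The operator $\mathsf M=\mathbb E\,\pi(\mathsf U(1/\omega_1))$ is a normal contraction, and $\mathbb E\,\pi(T_1)=\mathsf M\pi(\mathsf N)$.

Suppose that $\|\mathsf M\pi(\mathsf N)\mathsf Mf_0\|\ge1-\varepsilon$ for a unit vector $f_0$ and a small $\varepsilon$, and put $f=\mathsf Mf_0$. By normality, $\|\mathsf Mf\|=\|\mathsf M^*\mathsf Mf_0\|\ge(1-\varepsilon)^2$. So both $f'=f$ and $f'=\pi(\mathsf N)f$ satisfy $\|\mathsf Mf'\|\ge1-2\varepsilon$. With $t=1/\omega_1-1/\omega_2$,

$$\mathbb E\|\pi(\mathsf U(t))f'-f'\|^2=2\|f'\|^2-2\|\mathsf Mf'\|^2\le8\varepsilon.$$

With probability at least $1/2$, we have $|t|\ge c/\|g\|$. Taking an integer multiple of a suitable $t$, we find $t'$ with $|t'|\ge10$ and

$$\|\pi(\mathsf U(t'))f'-f'\|\le\varepsilon':=K(1+\|g\|)\sqrt\varepsilon.$$

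The cone $\mathcal K=\{v:|v_1|<4|v_2|\}$ and its images under $\mathsf U(t')$ and $\mathsf U(2t')$ are pairwise disjoint. Hence $\int_{\mathcal K}|f'|^2\le1/3+K\varepsilon'$. Since $\mathcal K\cup\mathsf N^{-1}\mathcal K=\mathbb C^2\setminus\{0\}$, the two choices of $f'$ give $(1-\varepsilon)^2\le\|f\|^2\le2/3+K\varepsilon'$. Thus $\varepsilon\ge c(1+\|g\|)^{-2}$, that is,

$$\|(\mathbb E\,\pi(T_1))^2\|\le1-c(1+\|g\|)^{-2}.$$

If $f$ is the indicator function of the unit ball, the singular value decomposition gives $\langle\pi(T)f,f\rangle\ge c\|T\|^{-2}$. Take $T=T_1\cdots T_j$ and average. $\square$

## REFERENCES

[1] Y. Zhang, Y. Xia, H. Gao, and G. Zhang, "Structural controllability of undirected diffusive networks with vector-weighted edges," *IEEE Control Syst. Lett.*, vol. 4, 2020; arXiv:2003.03981.

[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

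[3] L. Wang, G. Chen, X. Wang, and W. K. S. Tang, "Controllability of networked MIMO systems," *Automatica*, vol. 69, 2016.

[4] M. Xue and S. Roy, "Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] Y. Zhang, Y. Xia, and D. Zhai, "Structural controllability of networked relative coupling systems," *Automatica*, vol. 128, 2021.

[6] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[7] C. Enyioha, M. A. Rahimian, G. J. Pappas, and A. Jadbabaie, "Controllability and fraction of leaders in infinite networks," in *Proc. IEEE Conf. Decision and Control*, 2014.

[8] C. Duan, T. Nishikawa, and A. E. Motter, "Prevalence and scalable control of localized networks," *Proc. Natl. Acad. Sci. USA*, vol. 119, 2022.

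[9] B. Simon, "Cyclic vectors in the Anderson model," *Rev. Math. Phys.*, vol. 6, 1994.

[10] V. Jakšić and Y. Last, "Simplicity of singular spectrum in Anderson-type Hamiltonians," *Duke Math. J.*, vol. 133, 2006.

[11] OpenAI, "Pure-point spectrum for the two-dimensional Anderson model at every positive disorder," preprint, github.com/openai/math, 2026.

[12] J. Wolff, "Sur les séries $\sum A_k/(z-\alpha_k)$," *C. R. Acad. Sci. Paris*, vol. 173, 1921.

[13] J. Wermer, "On invariant subspaces of normal operators," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[14] R. V. Sibilev, "A uniqueness theorem for Wolff–Denjoy series," *St. Petersburg Math. J.*, vol. 7, pp. 145–168, 1996.

[15] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Comm. Math. Phys.*, vol. 157, 1993.

[16] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

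[17] B. Simon and T. Wolff, "Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians," *Comm. Pure Appl. Math.*, vol. 39, 1986.

[18] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[19] W. T. Ross and H. S. Shapiro, *Generalized Analytic Continuation*. Amer. Math. Soc., 2002.

[20] R. Triggiani, "Controllability and observability in Banach space with bounded operators," *SIAM J. Control*, vol. 13, 1975.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
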